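# Global Variational Quantum Optimization at the Price of a Barren Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a parameterized quantum circuit from measurement outcomes is a best arm identification problem on a continuous set of arms. Known global guarantees for this problem need exponentially many shots in the number $p$ of parameters. We show that the cost is governed by barren plateaus alone. Let $K$ be the inverse normalized second moment of the flattest landscape generated by an initial part of the circuit. Our algorithm knows neither the gates nor the observable. It estimates the whole landscape to uniform error $\epsilon$, and so finds a global near-optimum, with $\mathrm{poly}(K,p)/\epsilon^2$ shots up to logarithms. On classes closed under truncation and parameter shifts, $\Omega(K/\epsilon^2)$ shots are necessary.

We then determine $K$, up to a constant in the exponent, for two large families on $n$ qubits. Any circuit that starts with trainable single-qubit gates on $|0\cdots0\rangle$ can be optimized globally with $2^{O(n)}\mathrm{poly}(p)$ shots. Polynomially many suffice in one dimension at logarithmic depth with a local observable. For hardware-efficient circuits with arbitrary inputs, the complexity is $(p/n)^{\Theta(n)}$. This rests on a variance lower bound that holds for all two-qubit gates, layouts, inputs and observables. Finally, we show that adaptive sampling can save an exponential factor.

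## 1 Introduction

A variational quantum algorithm (VQA) tunes the parameters of a circuit from the outcomes of single runs, or *shots*. Two obstacles to training are well documented. On a *barren plateau* (BP), the objective is nearly constant outside a tiny part of the parameter space [2, 3]. Circuits without a BP can still be full of poor local optima [6]. The absence of BPs is therefore regarded as necessary for training, but not as a guarantee of reaching the optimum [10].

Wanner, Jonasson, Carlsson and Dubhashi [1] proposed to attack both obstacles with bandit algorithms, which explore globally and account for every shot. They analysed one parameter and used line searches as a heuristic for more. They left open how to obtain guarantees in higher dimensions, and how far bandit methods can mitigate BPs.

The direct extensions are very expensive. A Lipschitz bandit must cover a $p$-dimensional domain, and Fourier interpolation must determine $2^{\Theta(p)}$ coefficients. For $n$ qubits and $n$ layers, both cost $2^{\Omega(n^2)}$ shots, while the usual BP argument gives a lower bound of only $2^{\Omega(n)}$. At logarithmic depth, where there is no BP, both still cost superpolynomially many shots. This leaves a basic question: **does global optimization cost more measurements than the plateau itself forces?**

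Up to a polynomial, it does not. This paper contributes the following.

- We define the *plateau ratio* $K$ of a landscape and give an algorithm that finds a global near-optimum from $\mathrm{poly}(K,p)$ scans along coordinate lines (Theorem 5.1). It makes no assumption on local optima or condition numbers.
- We show that $K$ characterizes the shot complexity of closed classes up to a polynomial (Corollary 5.2).
- We bound $K$ by the size of the light cones, independently of the number of parameters, for every circuit with a trainable first layer (Theorem 6.1).
- We determine how flat a hardware-efficient landscape can be (Theorem 6.2). Its normalized variance is always at least $(11p/n)^{-6n}$, and can be as small as $(p/n)^{-n/4}$.
- We give a BP that our algorithm crosses with polynomially many shots, while every non-adaptive method needs exponentially many (Theorem 6.3).

The table shows the resulting shot complexities at constant accuracy.

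| Circuits | Fourier interpolation | This work |
|---|---|---|
| Trainable first layer, then any circuit | $2^{O(p)}$ | $2^{\Theta(n)}\,\mathrm{poly}(p)$ |
| The same on a line, depth $L\le n$, local observable | $2^{O(L^2)}\,\mathrm{poly}(n)$ | $2^{\Theta(L)}\,\mathrm{poly}(n)$ |
| Hardware-efficient, any input, $p\ge 2n$ | $2^{O(p)}$ | $(p/n)^{\Theta(n)}$ |

These results count shots. They do not make the classical search efficient, since that search is NP-hard even for a known circuit [7].

## 2 Related Work

**Continuous bandits.** Zooming and tree-based methods [11, 12] adapt to the size of the near-optimal set. Recent instance-dependent analyses include [1, 13, 14]. Since these methods use only continuity, their guarantees are in general exponential in the dimension.

**BPs and trainability.** BPs obstruct gradient-free methods [4] and are equivalent to cost concentration and narrow gorges [5]. Anschuetz and Kiani [6] prove statistical query lower bounds that are exponential in the light cone. Our lower bound is a standard change of measure in the same spirit. Known variance lower bounds assume random two-qubit blocks [8, 9], or Clifford gates and Pauli rotations [10]. Theorem 6.2 allows arbitrary fixed gates and compares the variance with the range of the landscape. Its proof uses the familiar Markov chain on Pauli supports [9, 15], together with a positivity property related to Rains' shadow inequalities [16].

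**Surrogates.** Fourier surrogates are uniformly accurate but have exponential size [17]. Sakos et al. [18] obtain global guarantees for a constant number of parameters. Du, Hsieh and Tao [19] learn landscapes from polynomially many samples in mean square, and ask for worst-case guarantees. A mean-square guarantee does not locate an optimum: on a BP, a constant function satisfies it. Tensor-train surrogates are studied locally in [20] and through cross interpolation [21] in [22]. The error bounds for cross interpolation in [23, 24] assume maximum-volume pivots or depend on the conditioning of the pivots. Random product inputs are used to learn a single unitary in [25].

**Query learning.** Our algorithm follows the counterexample-driven learning of automata [26, 27]. It is closest to the algorithm of Golowich, Liu and Shetty [29] for low-rank language models, which builds on [28]. We take from that work the idea of solving a feasibility problem with bounded coefficients and counting its failures with an elliptical potential. Their guarantee is in total variation. We obtain a uniform guarantee by combining this idea with the sampling bound of Cohen, Davenport and Leviatan [30], whose key constant turns out to measure BPs.

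## 3 Preliminaries

### 3.1 Continuous Bandits

The set of arms is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$. Each factor is $[0,1]$ or $\mathrm{SU}(2)$, with the uniform or Haar measure. Playing $x$ returns a reward in $[-1,1]$ with mean $\mu(x)$, independently of the past. We call $\mu$ the *landscape*.

### 3.2 Variational Quantum Optimization

We consider landscapes
$$\mu(x)=\mathrm{Tr}[O\,U(x)\rho\,U(x)^\dagger],\qquad \|O\|\le1,$$
on $n$ qubits. The circuit $U(x)$ applies $p$ trainable gates in order, with arbitrary fixed unitaries in between.

- A coordinate $x_t\in[0,1]$ controls a gate $e^{-ix_tH_t}$ with $\|H_t\|\le B$, where $B\ge1$. The generator may act on all qubits, as in QAOA.
- A coordinate $x_t\in\mathrm{SU}(2)$ is a single-qubit gate.

As in [1], the circuit is a black box. The learner sees only rewards, and is not told $\rho$, $O$ or the gates. Unless stated otherwise, lower bounds use the measurement $\{(I\pm O)/2\}$ with rewards $\pm1$. When $O^2=I$, this is the usual measurement of $O$.

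### 3.3 Problem statement

A learner is $(\epsilon,\delta)$-*PAC* on a class of landscapes if, on every member, it returns $\hat x$ with
$$\Pr\big(\mu(\hat x)\ge\max\mu-\epsilon\big)\ge1-\delta .$$
We measure accuracy by value because circuits rarely have a unique maximizer. The number of shots is denoted by $\tau$. Throughout, $\epsilon\le1$ and $\delta<1/4$.

**Notation.** We write $x_{\le t}$ and $x_{>t}$ for the first $t$ and the remaining coordinates. Norms $\|h\|_2$ of functions refer to the product probability measure. The notation $\tilde O$ hides powers of $\log(2pKB/\epsilon)$.

**Definition 3.1 (Plateau ratio).** For $1\le t\le p$, let $\mathcal S_t$ be the span of the *slices* $\mu(\cdot,z)$, $z\in\mathcal X_{>t}$, which are functions on $\mathcal X_{\le t}$. The plateau ratio of $\mu$ is
$$K(\mu)=\max_t\ \sup_{0\ne h\in\mathcal S_t}\frac{\|h\|_\infty^2}{\|h\|_2^2},\qquad K(0)=1 .$$

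Each $h\in\mathcal S_t$ is the landscape of the first $t$ gates for some observable. If $h$ has ratio $K$ and $\|h\|_\infty=1$, then its variance and squared mean are at most $1/K$. A large ratio thus means a plateau with a narrow gorge. Conversely, if all these functions satisfy $\mathrm{Var}\,h\ge\|h-\mathbb Eh\|_\infty^2/K_0$, then $K(\mu)\le K_0+1$ by Cauchy–Schwarz.

The variance of $\mu$ alone cannot govern the complexity. Adding a term on a separate qubit makes the variance constant without making the problem easier.

## 4 Lower bound

We first record what a plateau costs. The proof is in Appendix A.

**Theorem 4.1.** *Let $K\ge8$ and $\epsilon\le1/3$. Suppose that a class contains the zero landscape and a random landscape $h$ with*
$$\max h=\|h\|_\infty=2\epsilon,\qquad \mathbb E\,h(x)^2\le 4\epsilon^2/K\quad\text{for every fixed }x .$$
*Then every $(\epsilon,\delta)$-PAC learner satisfies, on the zero landscape,*
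$$\mathbb E[\tau]\ge\frac{K}{8\epsilon^2}\log\frac1{4\delta}.$$
*Moreover, a learner with at most $K/(200\epsilon^2)$ shots finds an $\epsilon$-optimal arm of $h$ with probability at most $4/K+1/10$.*

When the coordinates are groups, any function of ratio $K$ gives such an $h$ after scaling and a uniformly random translation. For a circuit, a translation only changes the fixed gates.

## 5 Algorithm

We now show that the plateau ratio is also sufficient. The proofs are in Appendix B.

### 5.1 Algorithm outline

The algorithm measures $\mu$ only along coordinate lines. On each line, the coordinates before the free one are random. Those after it are copied from a stored arm, and stored arms are chosen adaptively. The value at any other arm is inferred through a chain of linear relations between slices. If no such chain exists, that arm is stored.

Given a bound $K\ge K(\mu)$, set
$$\Lambda=\log_2\frac{2pK}{\epsilon},\qquad J=\lceil20pK\Lambda\rceil,\qquad m=\lceil8K\log(8pK)\rceil,\qquad\eta=\frac{\epsilon}{9p\sqrt{KJ}} .$$
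For $1\le t<p$, let $Y_t$ consist of $m$ independent uniform points of $\mathcal X_{\le t}$. Let $Y_0$ contain only the empty prefix.

For a stored arm $x^i$, an index $t$ and a point $y\in Y_{t-1}$, a *scan* returns a function $\ell_{i,t,y}$ such that
$$\sup_{a\in\mathcal X_t}\big|\ell_{i,t,y}(a)-\mu(y,a,x^i_{>t})\big|\le\eta, \tag{1}$$
except with probability $1/(8Jpm)$. This is a problem in a single coordinate.

Suppose that $x^1,\dots,x^k$ are stored. A *certificate* for an arm $x$ is a list of vectors $c_1,\dots,c_p$ in the Euclidean unit ball of $\mathbb R^k$, with $c_p=(1,0,\dots,0)$, such that
$$\Big|\sum_{i}c_{t,i}\,\ell_{i,t,y}(x_t)-\sum_ic_{t-1,i}\,\ell_{i,t,y}(x^i_t)\Big|\le4\sqrt J\,\eta\qquad(2\le t\le p,\ y\in Y_{t-1}). \tag{2}$$
A certificate gives the prediction
$$\hat\mu(x)=\sum_ic_{1,i}\,\ell_{i,1,\emptyset}(x_1).$$
For definiteness we use the certificate of least norm, and put $\hat\mu(x)=0$ if there is none.

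> **Algorithm 1: Scan and Certify**
>
> **Input:** bandit $\mu$, constants $K,B,\epsilon$.
>
> 1. Draw $Y_1,\dots,Y_{p-1}$ and choose any arm $x^1$.
> 2. For $k=1,\dots,J$:
>    - Compute the scans $\ell_{k,t,y}$ for all $t\le p$ and $y\in Y_{t-1}$.
>    - If every arm has a certificate, stop.
>    - Otherwise let $x^{k+1}$ be an arm without a certificate.
>
> **Output:** $\hat\mu$.

**Theorem 5.1.** *Let $K(\mu)\le K$. With probability at least $1-\delta$, the pointwise median $\hat\mu$ of $O(\log(1/\delta))$ independent runs of Algorithm 1 satisfies*
$$\sup_{x\in\mathcal X}|\hat\mu(x)-\mu(x)|\le\epsilon .$$
*The number of shots is always at most*
$$\tilde O\!\left(\frac{B\,p^5K^4}{\epsilon^2}\right)\log\frac1\delta .$$

To obtain an $(\epsilon,\delta)$-PAC learner, use accuracy $\epsilon/3$ and return an $\epsilon/3$-maximizer of $\hat\mu$. The same data also solve the problem on any subset of the arms.

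For the converse, suppose that all coordinates are groups, so that the gates on $[0,1]$ are periodic. Call a class *closed* if, for each member and each $h$ in one of its spaces $\mathcal S_t$, it contains all translates of all sufficiently small real multiples of $h$. Here $h$ is viewed as a function on $\mathcal X$. Adding these functions to a class never increases its largest plateau ratio.

**Corollary 5.2.** *Consider a closed class with $K=\sup K(\mu)\in[16,\infty)$. For all sufficiently small $\epsilon$, the smallest worst-case expected number of shots $N$ of an $(\epsilon,\delta)$-PAC learner satisfies*
$$\frac{K}{16\epsilon^2}\log\frac1{4\delta}\ \le\ N\ \le\ \tilde O\!\left(\frac{Bp^5K^4}{\epsilon^2}\right)\log\frac1\delta .$$

**Computational complexity.** Finding a certificate for a given arm is a convex feasibility problem of polynomial size. Finding an uncertified arm and maximizing $\hat\mu$ use no shots, but may take exponential time.

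The algorithm can also serve any classical optimizer on demand. It answers each requested arm from a certificate, and stores the arm if there is none. The proof shows that, with probability at least $3/4$, all answers are $\epsilon$-accurate and at most $J$ arms are ever stored, however many are requested.

## 6 Application to VQAs

It remains to bound the plateau ratio of actual circuits. The proofs are in Appendix C.

### 6.1 Circuits with a trainable first layer

Suppose that $\rho=|0\cdots0\rangle\langle0\cdots0|$ and that the circuit begins with one trainable single-qubit gate on each qubit. The remainder $W(x)$ is arbitrary. We say that the circuit has *$M$ light cones of size $w$* if $O=\sum_{j\le M}O_j$, where each $W(x)^\dagger O_jW(x)$ acts on a set $C_j$ of at most $w$ qubits that does not depend on $x$. Every such circuit qualifies with $M=1$ and $w=n$.

**Theorem 6.1.** *These circuits satisfy $K(\mu)\le M6^w$. Hence*
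$$\tilde O\big(Bp^5M^46^{4w}\epsilon^{-2}\big)\log(1/\delta)$$
*shots suffice to find a global $\epsilon$-optimum. For $w\ge2$ and $\epsilon\le1/3$, every $(\epsilon,\delta)$-PAC learner needs $3^w\log(1/(4\delta))/(8\epsilon^2)$ expected shots on some such circuit.*

On a line, a local observable at depth $L$ has light cones of size $O(L)$. The lower bound is realized at depth $O(w)$ with a single-qubit observable. So this family can be trained globally with polynomially many shots exactly when $L=O(\log n)$. This is the BP-free regime of [8]. Its local optima may defeat local search, but they do not force superpolynomially many measurements.

A circuit with a fixed product input, such as QAOA, is covered by adding the first layer for exploration. One then maximizes $\hat\mu$ with that layer frozen.

### 6.2 Hardware-efficient circuits with arbitrary inputs

The input may also be an unknown entangled or mixed state. A *hardware-efficient circuit* consists of $G$ fixed two-qubit gates in any layout, with a trainable single-qubit gate on each of its $p=n+2G$ wire segments.

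**Theorem 6.2.** *For every hardware-efficient circuit and all Hermitian $A$ and $\sigma$, the function $h(x)=\mathrm{Tr}[AU(x)\sigma U(x)^\dagger]$ satisfies*
$$\|h\|_\infty^2\le(11p/n)^{6n}\,\|h\|_2^2 . \tag{3}$$
*Consequently, for every input and observable,*
$$\mathrm{Var}\,\mu\ge(11p/n)^{-6n}\,\|\mu-\mathbb E\mu\|_\infty^2\qquad\text{and}\qquad K(\mu)\le10\,(11p/n)^{6n}.$$
*Conversely, let $n\ge4$ be even, $p\ge2n$ and $\epsilon\le1/3$. Some hardware-efficient landscape has $\|\mu\|_\infty^2\ge(p/n)^{n/4}\|\mu\|_2^2>0$. Every $(\epsilon,\delta)$-PAC learner needs $(p/n)^{n/4}\log(1/(4\delta))/(8\epsilon^2)$ expected shots on some hardware-efficient circuit.*

With Theorem 5.1, the shot complexity is $(p/n)^{\Theta(n)}\epsilon^{-2}\log(1/\delta)$, up to logarithms of $1/\epsilon$. At fixed width it is polynomial in the depth. The flattest examples use many weak entangling gates. At linear depth their normalized variance is $2^{-\Theta(n\log n)}$, which is below the usual BP scale $2^{-\Theta(n)}$.

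### 6.3 A plateau that only adaptivity can cross

The last result shows that a bandit method can mitigate a BP, as was hoped in [1], provided that it may vary the input.

**Theorem 6.3.** *For every $r\ge2$ there is a family of circuits with $r$ angles, $2+\lceil\log_2r\rceil$ qubits and a projective measurement with rewards in $\{0,1\}$, such that the following holds. On input $|0\cdots0\rangle$, each landscape has range $[0,1]$ and variance at most $(3/8)^r$. To find $1/3$-optimal angles for this input with probability $2/3$:*

1. *$\mathrm{poly}(r)$ shots suffice for an adaptive learner with a trainable first layer;*
2. *a budget of $2^{\Omega(r)}$ shots is necessary for an adaptive learner without that layer;*
3. *a budget of $2^{\Omega(r)}$ shots is necessary for a non-adaptive learner, even with that layer.*

## 7 Conclusion and Outlook

In the bandit model, the number of shots needed for global optimization is determined, up to a polynomial, by the plateaus of the truncated circuits. Neither the number of parameters nor the presence of local optima adds an exponential cost.

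Our polynomials are too large for practical use, and the optimal power of $K$ lies somewhere between $1$ and $4$. The optimal exponent in (3) is also open. Theorem 5.1 still holds when fixed noise channels are inserted, but our bounds on $K$ use unitarity. It would be useful to bound $K$ under realistic noise, and to find families on which the classical search is also efficient.

## A Proofs of Section 4

*Proof of Theorem 4.1.* Consider two joint laws of $h$ and the learner's history. Under $\mathbb P_1$ the rewards have mean $h$. Under $\mathbb P_0$ they are fair signs, so the history is independent of $h$. We may assume $\mathbb E_0\tau<\infty$.

Since $h^2\le1/2$, a shot at $x$ has relative entropy $-\frac12\log(1-h(x)^2)\le h(x)^2$. The chain rule and independence give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\epsilon^2\,\mathbb E_0[\tau]/K .$$
The learner succeeds on $h$ exactly on the event $E=\{h(\hat x)\ge\epsilon\}$. By Markov's inequality, $\mathbb P_0(E)\le4/K\le1/2$. A PAC learner has $\mathbb P_1(E)\ge1-\delta$, so data processing yields
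$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\tfrac12\log(1/\delta)-\log2=\tfrac12\log\frac1{4\delta}.$$
This proves the first claim. With at most $K/(200\epsilon^2)$ shots, the divergence is at most $1/50$. Pinsker's inequality then gives $\mathbb P_1(E)\le4/K+1/10$. ∎

## B Proofs of Section 5

**Lemma B.1 (Scans).** *A scan takes $\tilde O(B/\eta^2)$ shots.*

*Proof.* Along a line, the landscape is $f(a)=\mathrm{Tr}[A\,g(a)\sigma g(a)^\dagger]$, where $g(a)$ is the free gate, $\|A\|\le1$ and $\sigma$ is a state.

On $[0,1]$ we have $|f^{(s)}|\le(2B)^s$. Interpolation at $s$ Chebyshev nodes therefore has error at most $2(B/2)^s/s!$, which is at most $\eta/2$ for some $s=O(B+\log(1/\eta))$. The Lebesgue constant of these nodes is $O(\log s)$. So it suffices to estimate each node to accuracy of order $\eta/\log s$, and Hoeffding's inequality gives the claim.

On $\mathrm{SU}(2)$, $f$ is affine in the entries of the associated $3\times3$ rotation matrix. It thus lies in a fixed ten-dimensional space. Interpolation at ten suitable fixed points amplifies errors by an absolute constant. ∎

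**Lemma B.2 (Random prefixes).** *We have $\dim\mathcal S_t\le K$. With probability at least $7/8$,*
$$\|h\|_\infty\le\sqrt{2K}\,\max_{y\in Y_t}|h(y)|\qquad\text{for all }1\le t<p\text{ and }h\in\mathcal S_t. \tag{4}$$

*Proof.* We follow [30]. Let $\phi(y)$ be the vector of values at $y$ of an orthonormal basis of $\mathcal S_t$. Definition 3.1 gives $|\phi(y)|^2\le K$. Taking expectations shows $\dim\mathcal S_t\le K$.

The matrix Chernoff bound [31] states the following. A sum of $m$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $K$, has least eigenvalue below $m/2$ with probability at most $de^{-m/(8K)}$.

Apply it to $\sum_{y\in Y_t}\phi(y)\phi(y)^\top$. Except with probability $1/(8p)$, every $h\in\mathcal S_t$ satisfies $\|h\|_2^2\le\frac2m\sum_{y\in Y_t}h(y)^2$. Combine this with $\|h\|_\infty^2\le K\|h\|_2^2$ and a union bound over $t$. ∎

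There are at most $Jpm$ scans. So (1) and (4) hold throughout a run with probability at least $3/4$. We assume both in the next two lemmas. Note that the vectors of a certificate satisfy $\|c_t\|_1\le\sqrt J$.

**Lemma B.3 (Certificates are correct).** *If $x$ has a certificate, then $|\hat\mu(x)-\mu(x)|\le\epsilon$.*

*Proof.* Put $h_t=\sum_ic_{t,i}\,\mu(\cdot,x^i_{>t})\in\mathcal S_t$, so that $h_p=\mu$. For $t\ge2$, the function
$$e_t=h_t(\cdot,x_t)-h_{t-1}$$
is a combination of slices and lies in $\mathcal S_{t-1}$. By (1) and (2), $|e_t(y)|\le6\sqrt J\eta$ for all $y\in Y_{t-1}$. By (4), $\|e_t\|_\infty\le6\sqrt{2KJ}\,\eta$.

Now $e_t(x_{\le t-1})=h_t(x_{\le t})-h_{t-1}(x_{\le t-1})$. Summing over $t$ gives
$$|\mu(x)-h_1(x_1)|\le6(p-1)\sqrt{2KJ}\,\eta .$$
Finally, $|h_1(x_1)-\hat\mu(x)|\le\sqrt J\eta$ by (1). The total is at most $9p\sqrt{KJ}\,\eta=\epsilon$. ∎

**Lemma B.4 (Termination).** *Within $J$ rounds, every arm has a certificate.*

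*Proof.* Let $\lambda=\eta/\sqrt K$. For $t<p$, regard $r_t(x)=\mu(\cdot,x_{>t})$ as a vector of norm at most one in the Euclidean space $\mathcal S_t$. Define
$$\Sigma_t^k=\lambda^2I+\sum_{i\le k}r_t(x^i)\,r_t(x^i)^\top .$$

We claim that $x$ has a certificate in round $k$ if
$$\langle r_t(x),(\Sigma^k_t)^{-1}r_t(x)\rangle\le1\qquad\text{for all }t<p. \tag{5}$$
Put $v_t=(\Sigma_t^k)^{-1}r_t(x)$ and $c_{t,i}=\langle r_t(x^i),v_t\rangle$. Then
$$r_t(x)=\sum_ic_{t,i}\,r_t(x^i)+\lambda^2v_t,\qquad|c_t|^2+\lambda^2\|v_t\|_2^2\le1 .$$
It follows that
$$\Big\|r_t(x)-\sum_ic_{t,i}\,r_t(x^i)\Big\|_\infty\le\lambda\sqrt K=\eta .$$
The same bound is trivial for $t=p$, where every slice equals $\mu$. Apply it at $t$ and at $t-1$, and use (1). Each of the two sums in (2) is then within $\eta+\sqrt J\eta$ of $\mu(y,x_t,x_{>t})$. This proves the claim.

Suppose that the algorithm does not stop within $J$ rounds. Then each of $x^2,\dots,x^{J+1}$ violates (5) when it is chosen. By the matrix determinant lemma, adding such an arm at least doubles one of the determinants $\det\Sigma_t^k$ and decreases none. Since $\dim\mathcal S_t\le K$,
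$$2^J\le\prod_{t<p}\det\big(\Sigma_t^{J+1}/\lambda^2\big)\le\Big(1+\frac{J+1}{\lambda^2}\Big)^{pK}\le\Big(\frac{13JpK}{\epsilon}\Big)^{2pK}.$$
From $J\le21pK\Lambda$ and $\Lambda\ge1$ we get $13JpK/\epsilon\le69\Lambda4^\Lambda\le2^{9.2\Lambda}$. Hence $J\le18.4\,pK\Lambda$, which contradicts the choice of $J$. ∎

*Proof of Theorem 5.1.* By Lemmas B.3 and B.4, a run is uniformly $\epsilon$-accurate with probability at least $3/4$. It uses
$$Jpm\cdot\tilde O(B/\eta^2)=\tilde O(Bp^5K^4/\epsilon^2)$$
shots. By Hoeffding's inequality, more than half of $O(\log(1/\delta))$ runs are uniformly accurate with probability at least $1-\delta$. In that case so is their pointwise median. ∎

*Proof of Corollary 5.2.* The upper bound is Theorem 5.1. For the lower bound, take $h$ of ratio at least $K/2$ in a space $\mathcal S_t$ of some member. Multiply it by a real constant so that $\max h=\|h\|_\infty=2\epsilon$. For small $\epsilon$, all its translates belong to the class, as does the zero landscape. Apply Theorem 4.1 to a uniformly random translate. ∎

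## C Proofs of Section 6

### C.1 Proof of Theorem 6.1

Let $\mathcal P$ be the set of Pauli strings supported in one of the sets $C_j$. Let $\phi_P(x_{\le n})$ be the expectation of $P$ after the first layer. The Bloch vectors of the qubits are then independent and uniform on the sphere. So the functions $\phi_P$ are orthogonal, and $\|\phi_P\|_2^2\ge3^{-w}$ for $P\in\mathcal P$.

At every point, the sum of $\phi_P^2$ over the strings supported in $C_j$ equals $2^{|C_j|}$. Therefore, for every $c\in\mathbb R^{\mathcal P}$,
$$\Big\|\sum_Pc_P\phi_P\Big\|_\infty^2\le M2^w|c|^2,\qquad\Big\|\sum_Pc_P\phi_P\Big\|_2^2\ge3^{-w}|c|^2. \tag{6}$$
For $t\le n$, every $h\in\mathcal S_t$ has this form, so its ratio is at most $M6^w$.

For $t>n$, a function $h\in\mathcal S_t$ is the expectation, after gate $t$, of a fixed linear combination $A$ of backward evolutions of $O$. Evolve $A$ further back, to the end of the first layer. The result lies in the span of $\mathcal P$, so
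$$h=\sum_{P\in\mathcal P}c_P(x_{n+1},\dots,x_t)\,\phi_P(x_{\le n}).$$
By unitarity, $|c|^2=2^{-n}\mathrm{Tr}A^2$ does not depend on $x_{n+1},\dots,x_t$. Apply (6) for each value of these coordinates. This again bounds the ratio by $M6^w$.

For the lower bound, follow the first layer by fixed Haar-random single-qubit gates and take $O=2\epsilon Z_1\cdots Z_w$. The landscape has maximum and supremum norm $2\epsilon$. Its second moment at each fixed arm is $4\epsilon^23^{-w}$. The choice $O=0$ gives the zero landscape, so Theorem 4.1 applies. A ladder of $w-1$ CNOT gates turns $O$ into a single-qubit observable. ∎

### C.2 Proof of Theorem 6.2

Put $R=p/n$. For Pauli strings $P,Q$, define
$$\Phi_{QP}(x)=2^{-n}\mathrm{Tr}[Q\,U(x)PU(x)^\dagger].$$
The function $h$ is a linear combination of these $16^n$ functions. They are mutually orthogonal, because the law of $U(x)$ is invariant, up to phase, under multiplication by a Pauli string on either side. By Cauchy–Schwarz, (3) follows from
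$$\|\Phi_{QP}\|_\infty^2\le\big(24\cdot56^2e^{1/3}R^6\big)^n\,\|\Phi_{QP}\|_2^2, \tag{7}$$
since $16\cdot24\cdot56^2e^{1/3}<11^6$.

Fix $P$ and $Q$, with supports $S$ and $T$. We bound $\|\Phi_{QP}\|_\infty^2$ by the weight of a single history of supports. We then show that a Markov chain follows this history loosely with comparable probability.

**Step 1: the Markov chain.** In a Pauli string, call a qubit *off* (0) if it carries $I$, and *on* (1) otherwise. A two-qubit gate acts on Pauli coefficients by an orthogonal matrix. Let $\Gamma_{s's}$ be its block from on/off state $s\in\{0,1\}^2$ to state $s'$, and put
$$\pi(s,s')=3^{-|s|}\|\Gamma_{s's}\|_F^2 .$$
These are transition probabilities. Applying them gate by gate defines a Markov chain on subsets of the qubits, and
$$\|\Phi_{QP}\|_2^2=3^{-|T|}\Pr(S\to T). \tag{8}$$

To see this, let $\Pi_S$ project onto the strings with support $S$. After the first layer, the coefficient vector of $P$ has second moment matrix $3^{-|S|}\Pi_S$. By Schur's lemma, a two-qubit gate followed by two Haar-random single-qubit gates maps $3^{-|s|}\Pi_s$ to $\sum_{s'}\pi(s,s')3^{-|s'|}\Pi_{s'}$. Induction gives (8).

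**Lemma C.1.** *For every two-qubit gate, the state $00$ is isolated, and there are $u,v\ge0$ such that*
$$\pi(10,11)=3u,\qquad\pi(11,10)=u,\qquad\pi(10,01)=v,\qquad\pi(10,10)=q:=1-3u-v,$$
*and symmetrically in the two qubits. After multiplying the gate by SWAP if necessary,*
$$u\le2/9,\qquad v\le3u/2,\qquad q\ge1/6 .$$

*Proof.* Up to a phase and single-qubit gates on both sides, every two-qubit gate equals $\exp(i(\alpha_1XX+\alpha_2YY+\alpha_3ZZ))$ [32]. Single-qubit gates do not change $\pi$. Symmetry and orthogonality give the stated form.

Let $\sigma_k=\sin^22\alpha_k$, and let $\bar\sigma$ be the mean of the three values. The image of $XI$ has squared coefficient $(1-\sigma_2)(1-\sigma_3)$ on $XI$ and $\sigma_2\sigma_3$ on $IX$. Its other terms have weight two. The same holds cyclically for $YI$ and $ZI$. Hence
$$v=\tfrac13(\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_1\sigma_3)\le\bar\sigma^2,\qquad q=1-2\bar\sigma+v,\qquad3u=2(\bar\sigma-v).$$
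The last expression is affine in each $\sigma_k$ and at most $2/3$ on $\{0,1\}^3$. So $u\le2/9$.

SWAP exchanges $q$ and $v$, so we may assume $q\ge v$, that is, $\bar\sigma\le1/2$. Then $v\le\bar\sigma/2$, which gives $3u\ge\bar\sigma\ge2v$. Also $2q\ge q+v=1-3u\ge1/3$. ∎

Extracting SWAP gates only relabels later wires and permutes $Q$. We therefore assume that every gate satisfies these inequalities. From now on, "gate" means a two-qubit gate.

**Step 2: an upper bound.** A *pattern* marks each wire segment on or off, with initial on-set $S$ and final on-set $T$. A *schedule* is a pattern in which the on-segments of each qubit are consecutive. The *hull* of a pattern is the schedule obtained by filling in each qubit between its first and last on-segment.

If qubit $i$ has $k_i$ segments, the number of schedules is at most $\prod_i2k_i^2\le(2R^2)^n$. Give a schedule $\gamma$ the weight $b(\gamma)=\prod_jb_j$, where gate $j$ contributes
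$$b_j=\begin{cases}1&\text{if }\gamma\text{ does not change at the gate},\\ \min\{1,R(9u_j+3v_j)\}&\text{for a change between }11\text{ and one of }10,01,\\ \min\{1,3Rv_j\}&\text{for a change between }10\text{ and }01,\\ 0&\text{for a change involving }00.\end{cases}$$

Insert the on and off projectors on every segment. They commute with the single-qubit gates, and they expand $\Phi_{QP}(x)$ as a sum over patterns. A pattern has hull $\gamma$ exactly when it is off wherever $\gamma$ is off, and on at the first and last on-segment of each qubit in $\gamma$. The remaining segments are unconstrained. So the sum over patterns with hull $\gamma$ is an entry of a product of orthogonal matrices and projectors.

Consider a gate at which $\gamma$ changes. Each changing qubit is constrained on both sides of the gate. The gate together with these projectors has squared norm at most $1$. It also has squared norm at most $9u_j+3v_j$, $3v_j$ or $0$ in the three respective cases, by the Frobenius norms of the surviving blocks. Since $R\ge1$, the sum for $\gamma$ has absolute value at most $\sqrt{b(\gamma)}$. Thus
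$$\|\Phi_{QP}\|_\infty^2\le(2R^2)^{2n}\max_\gamma b(\gamma). \tag{9}$$
If no schedule has positive weight, then $\Phi_{QP}=0$ and we are done.

**Step 3: a maximal schedule.** Among the schedules of maximum weight, let $\gamma$ have the most on-segments. Call gate $j$ *strong* if $R(9u_j+3v_j)\ge1$, and *weak* otherwise. Call a gate *special* if $\gamma$ changes there, or if it is strong and $\gamma$ stays in state $10$ or $01$ across it.

**Lemma C.2.** *There are at most $2n$ special gates.*

*Proof.* An *anchor* of qubit $i$ is either an on-segment of $i$, or a strong gate on $i$ whose other qubit is on both before and after the gate. Switch on all segments of $i$ between its first and last anchor. The result is a schedule with the same $S$ and $T$.

No factor $b_j$ decreases. At a gate strictly between the two anchors, $i$ is now on at both sides. If the other qubit does not change, the new factor is $1$. If it changes, the new factor is $\min\{1,R(9u_j+3v_j)\}$, which is the largest value possible for a change. If the first or last anchor is a gate, its factor is $1$. All other gates are unaffected.

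By maximality, $i$ was already on between its first and last anchor. Now suppose that $i$ is off on both sides of a strong gate whose other qubit stays on. That gate must then be the only anchor of $i$. In particular $i$ is never on, and we charge the gate to $i$.

Charge every other special gate to a qubit that changes there. A qubit changes at most twice, so each qubit is charged at most twice. ∎

**Step 4: a lower bound.** The chain may be very unlikely to follow $\gamma$ exactly. We require it only to be off where $\gamma$ is off, and to agree with $\gamma$ at the special gates and at the end. The next lemma shows that each requirement that a qubit be on costs at most a factor two.

Define two signed measures of mass one on $(\text{off},\text{on})$ by
$$\psi_0=(\tfrac12,\tfrac12),\qquad\psi_1=(-\tfrac12,\tfrac32).$$
Call a measure on the states of a set of qubits *admissible* if it is a nonnegative combination of tensor products of $\psi_0$ and $\psi_1$.

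**Lemma C.3.** *The following operations preserve admissibility:*

1. *adding a qubit that is on;*
2. *restricting to the event that a given qubit is on, and then deleting that qubit;*
3. *applying the transition $\pi$ to two of the qubits.*

*The second operation keeps at least half of the mass. The others preserve the mass.*

*Proof.* The point mass at "on" is $(\psi_0+\psi_1)/2$, which handles the first operation. The second multiplies the coefficient of each product by $1/2$ or $3/2$. For the third, write $\psi_{ab}=\psi_a\otimes\psi_b$ and $\theta=3u/2+v$. Direct calculation gives
$$\begin{aligned}\psi_{00}&\mapsto(1-\tfrac u2)\,\psi_{00}+\tfrac u2\,\psi_{11},\\ \psi_{11}&\mapsto\tfrac{9u}2\,\psi_{00}+(1-\tfrac{9u}2)\,\psi_{11},\\ \psi_{10}&\mapsto(1-\theta)\,\psi_{10}+\theta\,\psi_{01},\end{aligned}$$
and symmetrically for $\psi_{01}$. All coefficients are nonnegative by Lemma C.1. ∎

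Call a qubit *active* when it is on in $\gamma$. We construct nonnegative measures $\nu_j$ that are pointwise at most the law of the chain after gate $j$. Under $\nu_j$ all inactive qubits are off, and the measure on the active qubits is admissible. Start from the point mass at $S$, and treat gate $j$ as follows.

- If the gate is not special and both or neither of its qubits are active, apply $\pi_j$. The mass is unchanged.
- If the gate is not special and exactly one of its qubits is active, then it is weak. The pair keeps its current state with probability at least $q_j$, so we may set $\nu_j=q_j\nu_{j-1}$. Here $q_j\ge1-1/(3R)\ge e^{-2/(3R)}$.
- If the gate is special, let $s\to s'$ be its transition in $\gamma$. Restrict to the event that its active inputs are on, replace $s$ by $s'$, and multiply by $\pi_j(s,s')$. By Lemma C.3, this keeps at least a fraction $\pi_j(s,s')/4$ of the mass.

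At a special gate, Lemma C.1 gives $b_j\le14R\,\pi_j(s,s')$ in each case. At every other gate $b_j=1$. At the end, restrict to the event that all qubits of $T$ are on, which keeps at least a fraction $2^{-n}$ of the mass.

There are at most $2n$ special gates and at most $nR/2$ gates in total. Hence
$$\Pr(S\to T)\ge2^{-n}\,e^{-n/3}\,(56R)^{-2n}\,b(\gamma). \tag{10}$$
Equations (8), (9) and (10) give (7), and therefore (3).

**Step 5: consequences.** The variance bound is (3) with $A=O-(\mathbb E\mu)I$ and $\sigma=\rho$.

For the plateau ratio, order the coordinates so that the first layer comes first and each gate is followed by its two outgoing segments. For $t=n+2j$, inequality (3) for the first $j$ gates applies to all of $\mathcal S_t$.

For the other values of $t$, we show that the ratio of $\mathcal S_t$ is at most ten times that of $\mathcal S_{t-1}$, where $\mathcal S_0$ denotes the constants. If $h\in\mathcal S_t$, then $h(\cdot,x_t)\in\mathcal S_{t-1}$ for every $x_t$. As a function of $x_t$, $h$ lies in the span of $1$ and the nine entries of the rotation matrix multiplied by $\sqrt3$. This is an orthonormal system whose squares sum to $10$. Applying the two bounds in turn proves the claim. It covers both $t<n$ and $t=n+2j+1$, and gives $K(\mu)\le10(11R)^{6n}$.

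**Step 6: the converse.** Split the qubits into pairs $(a_i,b_i)$ and let $k=\lfloor R\rfloor-1\ge1$. On each pair apply $k$ copies of $\exp(i\alpha\,\mathrm{SWAP})$, where $\alpha=\pi/(2k)$. Pad with identity gates to reach $G$ gates. Take
$$\rho=2^{-n}\Big(I+2\epsilon\prod_iZ_{a_i}\Big),\qquad O=\prod_iZ_{b_i}.$$
Then $|\mu|\le2\epsilon$. When all trainable gates are the identity, each pair is swapped and $\mu=2\epsilon$.

Each of the $k$ gates has $q=\cos^4\alpha\ge1-2\alpha^2$, and the padding does not move the chain. So the chain on a pair ever leaves its initial state with probability at most $2k\alpha^2\le6/k$. By (8),
$$\|\mu\|_2^2\le4\epsilon^2\,\max\{3,k/2\}^{-n/2}.$$
We have $\max\{3,k/2\}\ge\sqrt R$, as one checks separately for $R\le9$ and $R\ge9$. The ratio of $\mu$ is therefore at least $\max\{9,R^{n/4}\}$.

A translation of the parameters can be absorbed into the fixed gates and the observable. The maximally mixed input gives the zero landscape. Theorem 4.1, applied to a uniformly random translate, completes the proof. ∎

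### C.3 Proof of Theorem 6.3

Take orthonormal vectors $e_0=|0\cdots0\rangle,e_1,\dots,e_r$ and a hidden shift $s\in[0,1]^r$. Let the gate $U_j$ rotate the plane spanned by $e_{j-1},e_j$ through the angle $2\pi(x_j+s_j)$, and fix its orthogonal complement. Thus $B=2\pi$. Measure the projector onto $e_r$. On input $e_0$, the landscape is
$$\mu_s(x)=\prod_{j=1}^r\sin^2\big(2\pi(x_j+s_j)\big).$$
It has range $[0,1]$, mean $2^{-r}$ and second moment $(3/8)^r$.

*Claim 1.* We have $6^n=\mathrm{poly}(r)$. Apply Theorems 5.1 and 6.1, and maximize $\hat\mu$ with the first layer set to the identity.

For the other two claims, let $s$ be uniformly random and let $N$ be the budget.

*Claim 2.* Run the learner on rewards that are all zero. Its queries and its output are then independent of $s$. The true run differs from this one with probability at most $N2^{-r}$. By Markov's inequality, the output of the all-zero run has value at least $2/3$ with probability at most $\frac32 2^{-r}$. Hence $(N+\frac32)2^{-r}\ge\frac23$.

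*Claim 3.* Let $s'$ be $s$ with $1/4$ added to its first coordinate, modulo one. Then $\mu_s+\mu_{s'}\le1$, so no arm is $1/3$-optimal for both.

The vector $U_2^\dagger\cdots U_r^\dagger e_r$ has no $e_0$ component. Its $e_1$ component is
$$a=\prod_{j\ge2}\sin\big(2\pi(x_j+s_j)\big).$$
So the vectors $U_1^\dagger\cdots U_r^\dagger e_r$ for $s$ and for $s'$ are at distance $\sqrt2|a|$. On any input, the two reward distributions therefore differ by at most $3|a|$ in total variation.

A non-adaptive learner chooses its queries independently of $s$, so $\mathbb E|a|=(2/\pi)^{r-1}$ at each query. Its success probabilities on $s$ and $s'$ then sum, on average, to at most $1+3N(2/\pi)^{r-1}$. Since this sum is at least $4/3$, we obtain $N\ge(\pi/2)^{r-1}/9$. ∎
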